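# The Value of Foresight in Stochastic Bin-Packing with Time-Varying Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bin-packing with departures and constant item sizes, knowing the future is worthless to first order. We ask what it is worth in the model of Hong, Xie and Wang, where sizes follow a Markov chain. Jobs arrive at rate $r$ and cannot migrate. The number of active servers is minimized under a positive budget on resource contention, and we assume that a lone job causes no contention. A dispatcher has *foresight* if it sees each job's size trajectory on arrival.

For every fixed instance, we give a policy with foresight that matches the best assignment in hindsight to first order. Its gap to a single-server lower bound is at most $re^{-2\sqrt{\gamma\log r}}$ times a power of $\log r$, where $\gamma$ is the tail exponent of the number of size changes per job. On some instances this rate is tight, including the constant 2.

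Foresight can save a constant fraction of the servers, but this requires a large system. Suppose that sizes fluctuate at a high speed $\theta$ independently of lifetimes, the cost is nondegenerate, and $r$ exceeds a fixed power of $\theta$. Then the fraction saved over size-blind packing is $\Theta(\min\{1,\sqrt{(\log r)/\theta}\})$, against $O(1/\theta)$ without foresight. When $\log r\ll\theta=r^{o(1)}$, we determine the leading constant exactly for constant lifetimes, and within a factor $0.886$ for exponential lifetimes. Finally, comparing the limiting optimum with a given rational number is undecidable, although without foresight the limiting optimum solves a finite linear program.

## 1 Introduction

### 1.1 Background and Motivation

A cluster scheduler places each arriving job on a server and tries to keep few servers active. When jobs arrive at a large Poisson rate $r$ and later depart, this is *stochastic bin-packing in service systems* [14, 15]. For constant job sizes, online policies asymptotically attain the value of a static packing linear program [15]. That value is also a lower bound for a scheduler that knows the whole future, so such knowledge saves only $o(r)$ servers.

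Hong, Xie and Wang [7] let each job's size follow a Markov chain. They bound the number of active servers from below by a single-server control problem, and their policy Join-Requesting-Server (JRS) comes within $O(\sqrt r)$ of this bound.

Their bound depends on the dispatcher not knowing when a job will next change size. Practical schedulers try to learn exactly that: they forecast demand [3] and co-locate jobs whose peaks do not coincide [11, 16]. The closest theory on predictions in packing treats constant sizes in the worst case [2, 4]. To our knowledge, the following question has not been studied:

> *How many servers does a dispatcher save if it is shown each job's size trajectory when the job arrives?*

### 1.2 Problem Formulation: A Simplified Version

Let each job have an exponential lifetime of mean 1 and two phases, low ($\mathsf L$) and high ($\mathsf H$). A job starts in $\mathsf H$ with probability $u$, moves to $\mathsf H$ at rate $\theta u$, and moves to $\mathsf L$ at rate $\theta(1-u)$. A server holds at most $K\ge2$ jobs. Its cost rate is the number of pairs of its jobs that are both in $\mathsf H$. The average cost rate per active server must not exceed $\epsilon$.

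We compare *online* policies, which see only the past; policies with *foresight*; and assignments made in *hindsight*, which also see all future jobs.

Take $u=1/K$ and $\epsilon$ small. When $\theta$ is large, an online policy must leave most jobs alone, so it needs nearly $r$ servers. On the other hand, $K$ copies of the phase chain can be coupled so that exactly one is always in $\mathsf H$: at rate $\theta$, choose that copy afresh uniformly at random. If arrivals fitted together in this way, $r/K$ servers would suffice. Real jobs are independent and fit only approximately, and the quality of the best fit depends on $r$ and $\theta$.

### 1.3 Main Result

**A fixed instance (Theorem 1).** With either foresight or hindsight, the optimum is $n^*r+o(r)$, where $n^*$ is the value of an optimal coupling problem on one server. In the example, $n^*=1/K$, whereas online policies need at least $(1-O(1/\theta))\,r/(1+\epsilon K^2)$ servers when $\epsilon<1/K^2$. The lower bound of [7] can therefore be beaten by a factor arbitrarily close to $K$, which is the largest possible. The worst-case error term is $re^{-2\sqrt{\gamma\log r}}$ up to logarithmic factors. This exceeds $r^{1-c}$ for every $c>0$.

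**Fast fluctuations (Theorem 2).** Let phases change at a high speed $\theta$, independently of lifetimes. Assume that the cost is nondegenerate and that $r$ exceeds a fixed power of $\theta$. Then foresight and hindsight both save a fraction
$$\Theta\Big(\min\Big\{1,\sqrt{(\log r)/\theta}\Big\}\Big)$$
of the servers needed by phase-blind packing. A constant saving thus requires a system that is exponentially large in the number of size changes per job.

### 1.4 Approach Overview

We keep the architecture of [7]: solve a single-server problem, then convert its solution using tokens, virtual jobs and backup servers. Both steps must change.

**Single-server problem.** The server now chooses a joint law for the trajectories of its jobs, subject to each job having the correct law on average.

**A meta-policy, Join-Bidding-Server (JBS).** No two jobs have the same trajectory, so tokens cannot be matched by type. Instead each token carries a likelihood ratio and bids for every arrival. The conversion loses little if the bids are much smaller than $r$. In effect, each job can be made to depend on its server through about $\log r$ nats of information. A counting argument shows that hindsight provides no more.

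**Relation to earlier techniques.** The bidding rule is a continuous-time relative of the likelihood encoder [13], and its analysis uses the truncation argument of soft covering [5, 6]. Balancing the number of jumps of a path against the precision of its jump times comes from the quantization of jump processes [1, 10]. Our undecidability proof adapts a reduction of Kiefer [9].

### 1.5 Paper Organization

Section 2 gives the model, and Section 3 states the results. Section 4 defines JBS, and Section 5 analyzes it. Section 6 proves Theorem 2, and Section 7 concludes. The appendices contain the remaining proofs.

## 2 Problem Formulation

**Job Model.** Jobs arrive to an initially empty system as a Poisson process of rate $r$. A job's *trajectory* $\omega$ consists of a lifetime $T>0$ and a path on $[0,T)$ in a finite set of phases $\mathcal I$. Trajectories are i.i.d. with law $P$, and $\mathbb E T^2<\infty$. We consider two families of laws.

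- In the *Markov model* of [7], a job starts in phase $i$ with probability $\lambda_i$. It moves to $i'$ at rate $\mu_{ii'}$ and departs at rate $\mu_{i\perp}$. Departure is reachable from every phase. Let $\mu_i$ be the total rate out of $i$. Fix $\gamma>0$ such that $e^{-\gamma}$ is at least the spectral radius of the jump matrix $(\mu_{ii'}/\mu_i)$.
- In the *fast model*, $T$ has a fixed law with mean 1. The path is independent of $T$ and is a stationary Markov chain with generator $\theta Q$. Here $Q$ is fixed and irreducible, with stationary law $\pi$. When $T$ is exponential, this is a case of the Markov model.

**Server Model.** There are infinitely many servers, each holding at most $K$ jobs. A job is placed on arrival and never moves. A server's *configuration* $k$ counts its jobs in each phase, and the server is *active* if $k\ne0$.

**Cost of Resource Contention.** The cost rate $h(k)\ge0$ vanishes on configurations with at most one job. The budget is $\epsilon>0$. The *excess* of a configuration is $h(k)-\epsilon\mathbf 1\{k\ne0\}$.

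**Policies.** An *online* policy sees the history up to the present. A policy with *foresight* also sees the whole trajectory of every job that has arrived. A *hindsight* policy sees all arrivals and trajectories. All may randomize.

**Performance Goal.** Let $N$ be the limsup of the time-averaged expected number of active servers. Define $Z$ in the same way for the total excess. A policy is *feasible* if $Z\le0$; in steady state this is the constraint of [7]. The infima of $N$ over feasible policies of the three kinds satisfy
$$N_{\rm hind}\le N_{\rm fore}\le N_{\rm on}.$$

Constants $C$ and $O(\cdot)$ may depend on the fixed parameters, but not on $r$ or, in the fast model, on $\theta$.

## 3 Main Result and Our Approach

### 3.1 Main Result

**Theorem 1 (Asymptotic Optimality with Foresight).** *Consider the Markov model, and let $n^*$ be defined by (2) below.*

*(a) For every fixed instance, as $r\to\infty$,*
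$$n^*r\le N_{\rm hind}\le N_{\rm fore}\le n^*r+re^{-2\sqrt{\gamma\log r}}(\log r)^{O(1)}.$$

*(b) For every $\gamma>0$ there is an instance with four phases, $K=2$ and spectral radius $e^{-\gamma}$ such that, for every sufficiently small fixed $\epsilon$,*
$$N_{\rm hind}\ge n^*r+\Omega\big(re^{-2\sqrt{\gamma\log r}}\big).$$
*In this instance sizes are scalar, and $h$ is the indicator that capacity is exceeded.*

The second theorem concerns the fast model. For $1\le M\le K$, let $h_M(x)$ be the cost rate of $M$ jobs in phases $x\in\mathcal I^M$. Let $\bar h_M$ be its mean under $\pi^{\otimes M}$. Following Hoeffding's decomposition, write
$$h_M(x)=\bar h_M+\sum_{l=1}^M\phi_M(x_l)+g_M(x),\qquad \phi_M(i)=\mathbb E[h_M\mid x_1=i]-\bar h_M.$$

Let $Q_M$ be the generator of $M$ independent copies of the chain $Q$, and let $X$ be its stationary chain. For a centered function $g$, put
$$\sigma^2(g)=2\int_0^\infty\mathbb E[g(X_0)g(X_t)]\,dt,\qquad \sigma_M^2=\sigma^2(g_M).$$
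Then $\sigma_M^2>0$ unless $g_M=0$, that is, unless $h_M$ is a sum of one-job terms.

**Assumption 1 (Nondegeneracy).** For some $1\le m<K$ we have $\bar h_m<\epsilon<\bar h_{m+1}$ and $\sigma_m^2+\sigma_{m+1}^2>0$. All other points $(M,\bar h_M)$ lie strictly above the line through $(m,\bar h_m)$ and $(m+1,\bar h_{m+1})$.

The last condition holds whenever $\bar h_M$ is strictly convex in $M$. Define
$$\beta=\bar h_{m+1}-\bar h_m,\qquad p=\frac{\epsilon-\bar h_m}{\beta},\qquad \bar M=m+p,\qquad \sigma^2=(1-p)\sigma_m^2+p\sigma_{m+1}^2.$$
Assumption 1 gives
$$\bar h_M-\epsilon\ge\beta(M-\bar M),\quad\text{with equality exactly for }M\in\{m,m+1\}.\tag{1}$$

A dispatcher that ignores phases can therefore average at most $\bar M$ jobs per active server. We measure savings against this baseline by writing $N_\bullet=(1-\Delta_\bullet)\,r/\bar M$. Set
$$G=\frac{\sigma}{\beta}\sqrt{\frac{2\log r}{\bar M\,\theta}}.$$

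**Theorem 2 (Value of Foresight).** *Consider the fast model under Assumption 1.*

*(a) For all $r$ and $\theta$, $\ \Delta_{\rm on}\le C/\theta$.*

*(b) If $r\to\infty$, $\theta/\log r\to\infty$ and $\theta=r^{o(1)}$, then*
$$\big(\mathbb E\sqrt T-o(1)\big)\,G\le\Delta_{\rm fore}\le\Delta_{\rm hind}\le(1+o(1))\,G.$$

*(c) There are constants $\theta_0,c_0$ such that, uniformly over $\theta\ge\theta_0$ and $r\ge\theta^{c_0}$, both $\Delta_{\rm fore}$ and $\Delta_{\rm hind}$ are $\Theta(\min\{1,\sqrt{(\log r)/\theta}\})$.*

For constant lifetimes, the two sides of (b) agree. For exponential lifetimes, $\mathbb E\sqrt T=\Gamma(3/2)>0.886$. In the example of Section 1.2, $\bar h_M=\binom M2u^2$, $\beta=mu^2$ and $\sigma^2=\epsilon(1-u)^2$.

### 3.2 Our Approach

**A Single-Server System.** A *schedule* is a nonempty finite list of arrival times and trajectories with at most $K$ jobs present at once. A *plan* is a measure $\nu$ on schedules such that
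$$\int\sum_{j}\varphi(\omega_j)\,d\nu=\int\varphi\,dP\quad\text{for all }\varphi\ge0,$$
where the sum runs over the jobs of the schedule. Let $N(\nu)$ and $Z(\nu)$ be the $\nu$-integrals of a schedule's active time and of its time-integrated excess. The single-server problem is
$$n^*=\inf\{N(\nu):\ \nu\text{ is a plan},\ Z(\nu)\le0\}.\tag{2}$$

Small violations of the budget are cheap to remove.

**Lemma 1 (Budget Repair).** *A policy with values $(N,Z)$ can be changed into a feasible policy of the same kind with objective at most $N+Z^+/\epsilon$. The same holds for plans.*

**Lower Bound.** The next two theorems hold for every job law with $\mathbb ET^2<\infty$.

**Theorem 3 (Lower Bound).** $N_{\rm hind}\ge n^*r$.

**Converting to the Infinite-Server System.** A plan asks for exact trajectories, which never arrive. Section 4.1 introduces *request policies*, which ask for trajectories drawn from densities. A request policy has values $\bar N,\bar Z$ and an error $\mathcal E(\Lambda)$, defined in (3).

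**Theorem 4 (Conversion Theorem).** *For every request policy and every $0<\Lambda\le r/K$, JBS followed by budget repair gives*
$$N_{\rm fore}\le r\Big(\bar N+\bar Z^+/\epsilon+\big(2+\|h\|_\infty/\epsilon\big)\,\mathcal E(\Lambda)\Big).$$

**Near-Optimal Single-Server Policies.**

**Lemma 2 (Smoothing).** *In the Markov model, let $\rho=e^{-2\sqrt{\gamma\log r}}$. For large $r$ there is a request policy for which $\bar N-n^*$, $\bar Z$ and $\mathcal E(r\rho^2)$ are all at most $\rho(\log r)^{O(1)}$.*

*Proof of Theorem 1.* The lower bound in (a) is Theorem 3. The upper bound is Theorem 4 applied to the policy of Lemma 2. Part (b) is proved in Appendix B.2. ∎

The online single-server problem is a finite linear program [7]. No algorithm can reduce (2) to a finite rational linear program, because of the following result.

**Theorem 5 (Undecidability).** *Given an instance of the Markov model with rational data, $K=2$ and $\epsilon=1/7$, it is undecidable whether $n^*\le7/6$.*

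## 4 Proposed Meta-Policy: Join-Bidding-Server (JBS)

### 4.1 How the Single-Server Policy Requests Jobs

A *request policy* has a window length $\delta>0$ and a finite measure $\nu$ on a space of *seeds*. Each seed specifies finitely many request times $s_j\ge0$.

Request $j$ is filled at an independent time $t_j$, uniform on the window $[s_j,s_j+\delta]$. The job that fills it has a trajectory $\omega_j$ with density $\psi_j(t_j,\cdot)$ relative to $P$. The function $\psi_j$ may depend on the seed and on the jobs received before $s_j$. We require that at most $K$ windows overlap and that at most $K$ jobs are present at once.

The outcome is called a *run*. We write $\langle\cdot\rangle$ for expectation over the run, integrated against $\nu$. Let $\bar N$ and $\bar Z$ be the $\langle\cdot\rangle$-values of the run's active time and integrated excess. Define the *demand density* $f$ and the *bids* $b_j$ by
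$$\Big\langle\sum_j\varphi(\omega_j)\Big\rangle=\int\varphi f\,dP,\qquad b_j(t,\omega)=\frac{\psi_j(t,\omega)}{s_j+\delta-t}.$$
While request $j$ is open, it is filled with intensity $b_j(t,\omega)\,dt\,P(d\omega)$. The error of the request policy is
$$\mathcal E(\Lambda)=2\int T|f-1|\,dP+2\Big\langle\sum_jT(\omega_j)\mathbf 1\{b_j(t_j,\omega_j)>\Lambda\}\Big\rangle+\mathbb ET\,\sqrt{K\Lambda/r}.\tag{3}$$

### 4.2 Description of JBS

**Step 1 (Issuing Tokens).** At each point of a Poisson process with intensity $r\,dt\,d\nu$, reserve an unused server and start a run with the corresponding seed. At each request time, the server opens a token. Let $A_t(\omega)$ be the sum of the bids of all tokens open just before time $t$.

**Step 2 (Dispatching).**

- A *real job* with trajectory $\omega$ arriving at time $t$ goes to token $j$ with probability $b_j(t,\omega)/\max\{r,A_t(\omega)\}$. With the remaining probability, it goes to a *backup server* of its own.
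- Token $j$ receives a simulated *virtual job* with intensity
$$b_j(t,\omega)\Big(1-\frac r{\max\{r,A_t(\omega)\}}\Big)\,dt\,P(d\omega).$$

A token closes when it receives a job of either kind. The run treats both kinds alike, but virtual jobs use no resources.

### 4.3 Practical Considerations

JBS needs the law $P$ and the exact trajectories of the jobs that have arrived. It uses no information about future arrivals. The request policy behind Theorem 2 is explicit. The one behind Theorem 1 starts from a near-optimal plan, and we do not claim that such a plan can be found efficiently.

## 5 Proof of Theorem 4 (Conversion Theorem)

We may assume that $\mathcal E(\Lambda)<\infty$.

**Step 1: the runs are independent.** The real and virtual intensities into token $j$ add up to $b_j(t,\omega)\,dt\,P(d\omega)$. This is also its intensity when all runs evolve independently. Given the starting times and seeds, the law of a marked point process is determined by its compensator in its own filtration [8].

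Hence, counting real and virtual jobs together, the runs are independent and have their prescribed laws. By Campbell's formula, their long-run number of active servers is $r\bar N$ and their long-run excess is $r\bar Z$.

**Step 2: the total bid concentrates.** Let $a(s,\omega)$ be the total open bid of one run at age $s$. Split it as $a'+a''$, where $a'$ collects the bids that are at most $\Lambda$. Then
$$a'\le K\Lambda,\qquad \Big\langle\int_0^\infty a(s,\omega)\,ds\Big\rangle=f(\omega).$$
Put $f''(\omega)=\langle\int_0^\infty a''(s,\omega)\,ds\rangle$. The integral $\int Tf''dP$ equals the bracket $\langle\cdot\rangle$ in (3).

By Step 1, $A_t=A_t'+A_t''$ is a sum over a Poisson process of independent runs. Therefore
$$\mathbb EA_t\uparrow rf,\qquad \operatorname{Var}A_t'\le rK\Lambda f,\qquad \mathbb EA_t''\le rf''.$$
It follows that
$$\mathbb E|A_t-r|\le|\mathbb EA_t-r|+\sqrt{rK\Lambda f}+2rf''.$$
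Using $\sqrt f\le1+|f-1|$, the bound $K\Lambda\le r$ and dominated convergence, we obtain
$$\limsup_{t\to\infty}\int T(\omega)\,\mathbb E|A_t(\omega)-r|\,P(d\omega)\le r\,\mathcal E(\Lambda).\tag{4}$$

**Step 3: virtual and backup jobs are few.** Backup jobs are created with intensity $(r-A_t)^+$ and virtual jobs with intensity $(A_t-r)^+$, both relative to $dt\,dP$. Each stays for its lifetime. By (4), their long-run mean number is at most $r\mathcal E(\Lambda)$.

Deleting the virtual jobs activates no server. It raises the excess by at most $\|h\|_\infty+\epsilon$ on each server that held one. A backup server has negative excess. Thus
$$N\le r\big(\bar N+\mathcal E(\Lambda)\big),\qquad Z\le r\big(\bar Z+(\|h\|_\infty+\epsilon)\mathcal E(\Lambda)\big).$$
Lemma 1 completes the proof. ∎

## 6 Proof of Theorem 2 (Value of Foresight)

### 6.1 Preliminaries

Put $\kappa=(\log r)/\theta$. We use three standard estimates.

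**Lemma 3.** *Let $X$ have generator $Q_M$, and let $g$ be centered under $\pi^{\otimes M}$. Uniformly in the initial state $x$ and in $t>0$:*

1. *$|\mathbb E_x\int_0^tg(X_s)ds|\le C\|g\|_\infty$. This also holds if $g$ depends on $s$ and is centered for each $s$.*
2. *$\mathbb E_x(\int_0^tg(X_s)ds)^2=\sigma^2(g)t+O(1)$.*
3. *For small $|a|$, $\ \log\mathbb E_x\exp(a\int_0^tg(X_s)ds)\le t(\sigma^2(g)a^2/2+C|a|^3)+C|a|$.*

*Proof.* The first two follow from exponential mixing. For the third, the Perron eigenvalue of $Q_M+a\operatorname{diag}(g)$ is simple, hence analytic in $a$. It equals $\sigma^2(g)a^2/2+O(|a|^3)$ and has a right eigenvector with entries $1+O(|a|)$. Now apply the Feynman–Kac formula. ∎

Taking $a=\pm t^{-1/2}$ shows that $t^{-1/2}\int_0^tg(X_s)ds$ has bounded fourth moment for large $t$.

### 6.2 Online Policies: Part (a)

Let $v_M$ solve $Q_Mv_M=\bar h_M-h_M$. Let $U(t)$ be the sum of $v_M/\theta$ over active servers, where $M$ denotes each server's number of jobs.

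Under an online policy, the process $U(t)+\int_0^t\sum(h_M-\bar h_M)\,ds$ is a martingale plus the jumps of $U$ at arrivals and departures. Each such jump is $O(1/\theta)$, and $\mathbb E|U(t)|$ is bounded in $t$. With (1), feasibility gives
$$0\ge Z\ge\beta(r-\bar MN)-Cr/\theta,$$
which is (a). ∎

*Remark.* A migration also changes $U$ by $O(1/\theta)$. In the regime of (b), an online policy that is allowed to migrate jobs therefore needs $\Omega(\sqrt{\theta\log r})$ migrations per job to match foresight.

### 6.3 Hindsight Policies: The Upper Bound in Part (b)

Set
$$a=\sqrt{2\bar M\kappa}/\sigma,\qquad \ell=\lceil\log r\rceil,\qquad \zeta=1/\lceil\sqrt{\log r}\,\rceil.$$
Fix a time interval of length $\ell$ and cut it into cells of length $\zeta$. Let $n$ be the number of jobs present at some time in the interval, and let $W$ be their total time in it. Then $n$ is Poisson with mean at most $r(\ell+1)$. Hence
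$$\mathbb E[n\log n]\le(1+o(1))\,r\ell\log r,\qquad \mathbb EW\le r\ell.$$

Condition on all arrival times and lifetimes. Any policy induces one of at most $n^n$ admissible partitions $\mathcal P$ of these jobs into servers. For a partition, let $\tau_M$ be the total server time in the interval spent with $M$ jobs.

**Removing the one-job terms.** Call a cell *clean* for a server if no job enters or leaves that server during it. Let $Y(\mathcal P)$ be the integral of $g_M$ over clean cells plus the integral of $h_M-\bar h_M$ over the other cells, summed over active servers. Then
$$\int\sum(h_M-\bar h_M)\ge Y(\mathcal P)-R,\qquad R=\sum_{\text{jobs}}\ \sum_{\text{cells within its life}}\ \sum_{M=1}^K\Big|\int_{\text{cell}}\phi_M\Big|.$$
The term $R$ does not depend on $\mathcal P$. By Lemma 3(2),
$$\mathbb ER\le Cr\ell/\sqrt{\zeta\theta}=o(ar\ell).$$

**A union bound.** Fix $\mathcal P$. The integrals in $Y(\mathcal P)$ split into $O(n)$ pieces, each with a fixed set of jobs and a fixed centered integrand. Cells that are not clean account for server time at most $2n\zeta$. Different servers are independent.

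Applying Lemma 3(3) to successive pieces, by the Markov property, gives
$$\log\mathbb Ee^{-a\theta Y(\mathcal P)}\le\theta\Big(\frac{a^2}2\sum_M\sigma_M^2\tau_M+Ca^2\zeta n+Ca^3W\Big)+Can.$$
Bounding a maximum of exponentials by their sum and using Jensen's inequality,
$$\mathbb E\max_{\mathcal P}\Big\{-Y(\mathcal P)-\frac a2\sum_M\sigma_M^2\tau_M\Big\}\le\frac{n\log n}{a\theta}+C\Big(a\zeta n+a^2W+\frac n\theta\Big).$$

Now remove the conditioning. Under any hindsight policy, the expected excess over the interval is at least
$$\sum_M\big(\bar h_M-\epsilon-a\sigma_M^2/2\big)\,\mathbb E\tau_M-r\ell\big(\kappa/a+o(a)\big).\tag{5}$$

**Using the budget.** Let $\beta'=\beta-a(\sigma_{m+1}^2-\sigma_m^2)/2$. For small $a$, the strict inequalities in (1) give
$$\bar h_M-\epsilon-a\sigma_M^2/2\ge\beta'(M-\bar M)-a\sigma^2/2\quad\text{for all }M,$$
with equality at $m$ and $m+1$. Summing (5) over consecutive intervals, a feasible policy satisfies
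$$0\ge\beta'(r-\bar MN)-a\sigma^2N/2-r\big(\kappa/a+o(a)\big).$$
If $N=(1-\Delta)r/\bar M$ with $\Delta\ge0$, this yields
$$\beta'\Delta\le\frac{a\sigma^2}{2\bar M}+\frac\kappa a+o(a)=(1+o(1))\,\beta G.$$
Since $\beta'\to\beta$, we get $\Delta_{\rm hind}\le(1+o(1))G$. ∎

### 6.4 A Request Policy: The Lower Bound in Part (b)

The policy perturbs the joint law of the jobs on a server, leaves the law of each job unchanged, and keeps the likelihood ratios below $r$.

Fix $\xi\in(0,1)$ and set
$$\eta=\kappa^{1/8},\qquad\delta=r^{-\xi/20},\qquad J=\lceil1/\delta\rceil,\qquad d=\frac{2(1-\xi)\log r}{\eta^2\sigma^2},$$
$$\Delta=(1-\xi)\,G\,\mathbb E\sqrt T,\qquad M'=(1+\Delta)\bar M.$$
For large $r$ we have $m<M'<m+1$. Because $\theta=r^{o(1)}$, every fixed negative power of $r$ is $o(G)$.

The dispatcher extends each job's path to a stationary chain on all of $\mathbb R$ by sampling from the conditional law. We regard this extension as part of $\omega$.

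**Step 1: the timetable.** A job has *class* $c\ge1$ if $(c-1)\delta<T\le c\delta$. Let $p_c$ be the probability of class $c$. The seeds are the classes, with $\nu(c)=p_c/J$.

A run of class $c$ has slot length $S=(c+K)\delta$ and request times $s_j=jS/M'$ for $1\le j\le J$. Its windows are disjoint. Job $j$ will have class $c$, so it lies inside the *slot* $[s_j,s_j+S)$ and fills all but $O(\delta)$ of it. At most $m+1\le K$ slots overlap.

For $m<j\le J$, call $[s_j,s_j+S/M')$ a *period*. Its first part, a fraction $M'-m$, is covered by $m+1$ slots. Its second part is covered by $m$ slots.

If $S\ge\eta^2$, cut these two parts into $\lfloor pd\rfloor$ and $\lfloor(1-p)d\rfloor$ equal *segments*, respectively. Otherwise the run has no segments. The length $\tau$ of a segment satisfies
$$\tau=(1+o(1))\frac S{\bar Md},\qquad(\theta\tau)^{-1/2}=O(\eta^2).\tag{6}$$
All estimates below are uniform over classes, segments and initial phases.

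**Step 2: one segment.** Consider a segment covered by $M$ slots. Let $w_1,\dots,w_M$ be their paths on the segment, oldest slot first. Let $\mathbb E_x$ refer to independent chains started from phases $x$.

Taking conditional means under $\pi^{\otimes M}$, write $g_M=\sum_{l=2}^Mg_{M,l}$, where
$$g_{M,l}=\mathbb E[g_M\mid x_1,\dots,x_l]-\mathbb E[g_M\mid x_1,\dots,x_{l-1}].$$
The function $g_{M,l}$ is centered in $x_l$. It is also centered in $(x_1,\dots,x_{l-1})$, because $g_M$ has no one-job terms. These components are uncorrelated at all time lags, so the numbers $\sigma_{M,l}^2=\sigma^2(g_{M,l})$ sum to $\sigma_M^2$.

Integrating over the segment, define
$$V=\sqrt{\theta/\tau}\int(h_M-\bar h_M),\qquad V_l=\sqrt{\theta/\tau}\int g_{M,l}.$$
Let $E^l$ average over $w_l$, and let $E^{<l}$ average over $w_1,\dots,w_{l-1}$, both under $\mathbb E_x$. Then $\Pi_l=(1-E^l)(1-E^{<l})$ is an orthogonal projection. Let $\hat V_l$ be $V_l$ clipped to $[-\eta^{-1/2},\eta^{-1/2}]$, and put $W_l=\Pi_l\hat V_l$. By construction and Lemma 3(2),
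$$|W_l|\le4\eta^{-1/2},\qquad \mathbb E_xW_l^2\le\sigma_{M,l}^2+o(1),\qquad\mathbb E_x[W_l\mid w_i]=0\ \text{ for every }i.\tag{7}$$

We claim that
$$\mathbb E_x[VW_l]=\sigma_{M,l}^2+o(1).\tag{8}$$
The variable $V$ is the sum of the $V_i$ and of one-path terms. The one-path terms and the $V_i$ with $i<l$ are orthogonal to $W_l$. By Lemma 3(1) and (6), both $E^iV_i$ and $E^{<i}V_i$ are uniformly $O(\eta^2)$. Hence each $V_i$ with $i>l$ contributes $O(\eta^2)$, and
$$\mathbb E_x[V_lW_l]=\mathbb E_x[(\Pi_lV_l)\hat V_l]=\mathbb E_x[V_l\hat V_l]+O(\eta^2).$$
Finally, $0\le V_l^2-V_l\hat V_l\le\eta V_l^4$, and the fourth moment is bounded. This proves (8).

Define
$$D_0=D_1=1,\qquad D_l=1-\eta(W_2+\dots+W_l).$$
By (7), $D_l=1+o(1)$ uniformly. Also $E^lD_l=D_{l-1}$. Thus $D_M$ is a probability density, and by (7) it leaves the law of each $w_i$ unchanged. Since $\mathbb E_xV=O(\eta^2)$, equation (8) gives
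$$\mathbb E_x\Big[D_M\int(h_M-\bar h_M)\Big]=-\eta\sqrt{\tau/\theta}\,\big(\sigma_M^2+o(1)\big).\tag{9}$$

**Step 3: the requests.** Let $\Psi_j$ be the product of $D_l/D_{l-1}$ over the segments in slot $j$, where $l$ is the rank of slot $j$ in the segment. It depends only on the paths of jobs $1,\dots,j$. Integrating over path $j$ one segment at a time, backward in time, gives 1. We may therefore request job $j$ with density
$$\psi_j(t,\omega)=p_c^{-1}\,\mathbf 1\{\omega\text{ has class }c\}\,\Psi_j,$$
where the candidate's path is shifted to its arrival time $t$.

Given the class, the slot paths are independent of the fill times and lifetimes. Their joint density relative to independent stationary chains is
$$\prod_j\Psi_j=\prod_{\text{segments}}D_M.$$
The right side shows that, given all slot paths up to the start of a segment, the paths on that segment have density $D_M$. Each path by itself is therefore a stationary chain with generator $\theta Q$. Equivalently, $\Psi_j$ averages to 1 over the earlier jobs. Since $J\nu(c)=p_c$, we conclude that $f=1$.

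**Step 4: active time and excess.** First suppose that every job fills its slot. Summing (9) over the segments of a period and using (6) gives
$$-(1+o(1))\,\eta\sigma^2\sqrt{\frac{dS}{\bar M\theta}}=-(1+o(1))\,\beta G\sqrt{(1-\xi)S}.$$
By the equality case of (1), the terms $\bar h_M-\epsilon$ contribute $(S/M')\,\beta(M'-\bar M)\le\beta\Delta S$ per period.

A run is active for time at most $2S$ outside its periods. The unfilled parts of slots contribute $O(\delta)$ per job. Averaging over classes, we have $\mathbb ES=1+O(\delta)$ and $\mathbb E[\sqrt S;S\ge\eta^2]\ge\mathbb E\sqrt T-\eta$. Hence, for large $r$,
$$\bar N\le\frac1{M'}+O(\delta),\qquad\bar Z\le\beta G\,\mathbb E\sqrt T\,\Big(1-\xi-\sqrt{1-\xi}+o(1)\Big)<0.\tag{10}$$

**Step 5: the bids.** Let $\alpha=\xi/2$. On a segment where slot $j$ has rank $l\ge2$, put $U=-\eta W_l/D_{l-1}$, which is uniformly $o(1)$. Given the past, the factor $D_l/D_{l-1}$ has $\alpha$-th moment
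$$\mathbb E_x\big[D_{l-1}(1+U)^{1+\alpha}\big]\le1+\tfrac12\alpha(1+\alpha)\eta^2\big(\sigma_{M,l}^2+o(1)\big),$$
by Taylor's theorem and (7). Segments of rank 1 contribute the factor 1.

For each $M\in\{m,m+1\}$, slot $j$ takes each rank in at most one period. Its values $\sigma_{M,l}^2$ therefore sum to at most $d\sigma^2$, over at most $Kd$ segments. Consequently
$$\mathbb E\Psi_j^\alpha\le r^{\alpha(1+\alpha)(1-\xi)+o(1)},\qquad\mathbb P\big(\Psi_j>r^{1-\xi/2}\big)\le r^{-\xi^3/4+o(1)}.$$

The event $s_j+\delta-t_j<\delta^2$ has probability $\delta$. Classes with $p_c<\delta^4$ contribute at most
$$\mathbb E[T;T>1/\delta]+O(\delta^{-2})\cdot\delta^{-1}\cdot\delta^4=O(\delta)$$
to $\mathbb ET$. Outside these three events,
$$b_j(t_j,\omega_j)\le r^{1-\xi/2}\delta^{-6}=r^{1-\xi/5}.$$
Thus $\mathcal E(r^{1-\xi/5})$ is at most a negative power of $r$, which is $o(G)$.

Theorem 4 and (10) now give $\Delta_{\rm fore}\ge\Delta-o(G)$. As $\xi$ is arbitrary, part (b) follows. ∎

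### 6.5 Part (c)

Part (b) holds along every sequence in its regime. Hence there is $\kappa_0>0$ such that
$$\tfrac12\,G\,\mathbb E\sqrt T\le\Delta_{\rm fore}\le\Delta_{\rm hind}\le2G$$
whenever $r\ge1/\kappa_0$ and $\theta^{1/\kappa_0}\le r\le e^{\kappa_0\theta}$. Take $c_0=1/\kappa_0$.

If $r>e^{\kappa_0\theta}$, split the arrivals uniformly at random among $\lceil re^{-\kappa_0\theta}\rceil$ separate systems. Each has rate between $e^{\kappa_0\theta}/2$ and $e^{\kappa_0\theta}$. For large $\theta$, each therefore saves a fraction bounded away from zero. Since $\Delta_{\rm hind}\le1$ always holds, (c) follows. ∎

## 7 Conclusion

When sizes vary over time, foresight turns the single-server control problem into a coupling problem and can lower the first-order optimum. JBS attains the new optimum. Each placement conveys only about $\log r$ nats, which accounts for both the slow convergence in Theorem 1 and the square-root law in Theorem 2.

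Three questions remain open. We have not determined the exact constant in Theorem 2(b) for exponential lifetimes. Theorem 1(b) concerns the distance to $n^*r$ on particular instances, so the difference $N_{\rm fore}-N_{\rm hind}$ may be smaller. Finally, our lower bounds on the number of servers hold for any predictor, but our policies assume exact predictions.

## A Proofs of Lemma 1 and Theorem 3 (Lower Bound)

*Proof of Lemma 1.* Suppose $Z>0$. Simulate the policy, and mark each busy period of each server independently with probability
$$\alpha=\frac{Z}{Z+\epsilon r\,\mathbb ET}.$$
Give each job of a marked busy period a server of its own. The new excess is $(1-\alpha)Z-\alpha\epsilon r\,\mathbb ET=0$. The new objective is at most $N+\alpha r\,\mathbb ET\le N+Z/\epsilon$.

For a plan, mix it in the same way with the plan that serves every job alone, taking $r=1$. ∎

*Proof of Theorem 3.* Fix a feasible hindsight policy and a horizon $t$. The jobs that arrive in $[0,t]$ form one schedule on each server used. The expected counting measure of these schedules, divided by $rt$, is a plan $\nu_t$.

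The expected total time these jobs spend in the system after $t$ is at most $r\,\mathbb ET^2/2$. Hence
$$\limsup_{t\to\infty}N(\nu_t)=N/r,\qquad\limsup_{t\to\infty}Z(\nu_t)\le0.$$
Lemma 1 gives $n^*\le N/r$. ∎

## B The Rest of the Proofs Needed for Theorem 1

### B.1 Proof of Lemma 2

Describe a trajectory by its successive phases $i_1,\dots,i_n$ and sojourn times $y_1,\dots,y_n$. Its density is
$$\mathsf p(i,y)=\lambda_{i_1}\mu_{i_1i_2}\cdots\mu_{i_{n-1}i_n}\mu_{i_n\perp}\exp\Big(-\sum_l\mu_{i_l}y_l\Big),$$
which is decreasing in $y$. The probability of $n$ sojourns is at most $Cn^{|\mathcal I|}e^{-\gamma n}$, and $T$ has an exponential tail.

Choose $n_0=C_0\sqrt{\log r}$ so that $\mathbb E[T;\max\{n,T\}>n_0]\le\rho$. On possible trajectories with $n,T\le n_0$, we have $\mathsf p\ge e^{-C_1\sqrt{\log r}}$ for a constant $C_1$. Set
$$R=r\rho^4e^{-C_1\sqrt{\log r}},\qquad\delta_n=\max\{\rho,R^{-1/n}\}.$$
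Since $\sqrt{\log R}=\sqrt{\log r}-O(1)$, the AM–GM inequality gives
$$e^{-\gamma n}R^{-1/n}\le e^{-2\sqrt{\gamma\log R}}=O(\rho).$$
Summing over $n\le n_0$,
$$\mathbb E[n^2\delta_n;\,n\le n_0]\le\rho(\log r)^{O(1)}.\tag{11}$$

**The request policy.** Take a plan $\nu$ with $Z(\nu)\le0$ and $N(\nu)\le n^*+\rho$. Use its schedules as seeds, with window length $\rho$. *Keep* a planned job if $n,T\le n_0$ and all its sojourns exceed $2\delta_n$. Drop the others.

Given its phases, a job has a sojourn of length at most $2\delta_n$ with probability $O(n\delta_n)$. So (11) gives
$$\mathbb E[T;\text{dropped}]\le\rho(\log r)^{O(1)}.\tag{12}$$

At the arrival time of each kept job, request a job with the same phases and with independent sojourns uniform on $[y_l-2\delta_n,\,y_l-\delta_n]$. Both the window and the requested job lie within the life of the planned job. The two limits of $K$ are therefore respected.

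**Active time and excess.** Each of the $n+1$ event times of a kept job moves by at most $3n\delta_n$. The planned and requested jobs thus differ for time at most $6n^2\delta_n$. Together with (11) and (12), this bounds $\bar N-n^*$ and $\bar Z$ as claimed.

**The error.** The Lebesgue density of requests at $(i,y')$ is at most the average of $\mathsf p(i,y)$ over $y\in y'+[\delta_n,2\delta_n]^n$. Since $\mathsf p$ is decreasing, $f\le1$. Therefore
$$\int T|f-1|\,dP=\mathbb ET-\int Tf\,dP\le\mathbb E[T;\text{dropped}]+2\,\mathbb E[n\delta_n;\,n\le n_0].$$

Next, $\psi_j\le\delta_n^{-n}e^{C_1\sqrt{\log r}}\le r\rho^4$. A bid exceeds $r\rho^2$ only in the last $\rho^2$ time units of its window, and the request is filled there with probability $\rho$. So the last two terms of (3) are $O(\rho)$ when $\Lambda=r\rho^2$. ∎

### B.2 Proof of Theorem 1(b)

**The instance.** Let $q=e^{-\gamma}$ and $K=2$. The phases $\mathsf S,\mathsf L,\mathsf H,\mathsf F$ have sizes $\frac12,\frac25,\frac35,1$. The cost rate is 1 if the total size exceeds 1, and 0 otherwise. All sojourns are exponential with mean 1.

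Half of the jobs start in $\mathsf F$ and leave after one sojourn. The others start in $\mathsf S$ and then move to $\mathsf L$ or $\mathsf H$ with equal probability. After each later sojourn they switch between $\mathsf L$ and $\mathsf H$ with probability $q$, and otherwise leave. The spectral radius is $q$.

The mean time-integrated size of a job is $w=\frac34+\frac1{4(1-q)}$. Fix $\epsilon\le1/(4w)$.

**The value of $n^*$.** Call the configurations $\mathsf{SS},\mathsf{LH},\mathsf F,\mathsf{FF}$ *good*, and all other nonempty configurations *bad*. The quantity $1+h(k)-\text{size}(k)$ is 0 on good configurations and at least $1/10$ on bad ones. Every feasible policy therefore satisfies
$$(1+\epsilon)N\ge wr+\tfrac1{10}N_{\rm bad},\tag{13}$$
where $N_{\rm bad}$ is the liminf of the time-averaged expected number of bad servers. The same argument for plans gives $n^*\ge w/(1+\epsilon)$.

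To attain this value, pair each job that starts in $\mathsf S$ with its copy in which $\mathsf L$ and $\mathsf H$ are exchanged. Pair a fraction $4\epsilon w/(1+\epsilon)$ of the $\mathsf F$ jobs with identical copies, and serve the rest alone. This plan uses only good configurations and has zero excess. So $n^*=w/(1+\epsilon)$, and it remains to bound $N_{\rm bad}$ from below.

**Long jobs.** Let
$$n=\big\lceil\sqrt{(\log r)/\gamma}\,\big\rceil,\qquad \delta=\tfrac18q(1-q)\,e^{-\sqrt{\gamma\log r}}.$$
Call a job *long* if it has exactly $n+1$ sojourns in $\{\mathsf L,\mathsf H\}$, all longer than $2\delta$. For large $r$, a job is long with probability
$$\tfrac12(1-q)q^ne^{-2\delta(n+1)}\ge3\delta.$$

Consider a long job whose switches between $\mathsf L$ and $\mathsf H$ occur at $t_1<\dots<t_n$. Suppose its server is bad for total time less than $\delta$ during its life. Then each of the intervals $(t_l-\delta,t_l)$ and $(t_l,t_l+\delta)$ contains a time at which the configuration is $\mathsf{LH}$. Choose one such time in each interval. There are two cases.

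*Case 1: the job has the same partner at all the chosen times.* That partner changes phase in each of the $n$ disjoint intervals $(t_l-\delta,t_l+\delta)$.

Given the long job, the other jobs still form the original Poisson process. The expected number that change phase in the first interval is at most $2\delta r\,\mathbb ET$. Each does so in any later interval with conditional probability at most $2\delta$. The probability that such a partner exists anywhere in the system is thus at most
$$r\,\mathbb ET\,(2\delta)^n\le 16^{-n}\,\mathbb ET=o(1).$$

*Case 2: the partner changes.* A new partner then arrives, and completes its $\mathsf S$ sojourn, while the long job is in $\mathsf L$ or $\mathsf H$. The server is bad throughout that sojourn, so the sojourn is shorter than $\delta$. Jobs with such a first sojourn arrive at rate at most $r\delta$. Each accounts for at most one long job, namely the one it joins on arrival.

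For large $r$, long jobs whose server is bad for time at least $\delta$ therefore arrive at rate at least $3r\delta(1-o(1))-r\delta\ge r\delta$. A server holds at most two jobs, so $N_{\rm bad}\ge r\delta^2/2$. Substituting in (13) proves the claim. ∎

## C Proof of Theorem 5 (Undecidability)

Given a probabilistic finite automaton with rational data, it is undecidable whether some word is accepted with probability greater than $1/2$. This is due to Nasu and Honda; see [12]. As in [9], we feed the automaton a random word and compare its verdict with a fair coin.

**The instance.** Jobs are of kinds A, B and F, each with probability $1/3$. All sojourns are exponential with mean 1. An F job leaves after one sojourn.

An A or B job begins with the label *start*. After each sojourn, with probability $1/2$ it reads a uniformly random letter. Its label then becomes that letter together with the parity of the number of letters read. Otherwise it takes the label *final* and leaves after one more sojourn. Its mean lifetime is 3.

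The phase of an A job also records the state of the automaton. Its final phase is *heavy* if the automaton accepts and *light* otherwise. The final phase of a B job is heavy or light with probability $1/2$ each.

A pair of jobs has cost 0 if it consists of an A job and a B job that have the same label and are not both in a heavy final phase. Every other pair has cost 1.

**A lower bound.** Call the pairs of cost 0, a lone F job, and two F jobs *good*. Call all other nonempty configurations *bad*. Give F jobs weight 1 and the other jobs weight $1/2$. Then $1+h-\text{weight}$ is 0 on good configurations and at least $1/2$ on bad ones. The mean time-integrated weight of a job is $4/3$. So every plan with $Z(\nu)\le0$ satisfies
$$\tfrac87N(\nu)\ge\tfrac43+\tfrac12\,(\text{bad time of }\nu).\tag{14}$$

**If no word is accepted with probability above $1/2$.** Couple each A job with a B job that has the same word and sojourn times, in such a way that they are never both heavy. Pair the F jobs with identical copies. This plan has active time $7/6$ and cost $1/6$, so its excess is zero. Hence $n^*\le7/6$.

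**If some word $v$ is accepted with probability above $1/2$.** The $P$-mass of heavy A jobs with word $v$ then exceeds that of light B jobs with word $v$ by some $c>0$.

Choose $\delta'$ so that the jobs with a sojourn of length at most $\delta'$ have mass less than $c/3$. Call the other jobs *regular*. Call a job *quick* if it has a sojourn of length at most $\delta$, where $\delta<\delta'$ is chosen so that
$$\mathbb E[\,2+T/\delta';\ \text{quick}\,]<c/3.$$
A job of lifetime $T$ shares its server with at most $2+T/\delta'$ regular jobs. In any plan, the regular jobs that meet a quick job therefore have mass less than $c/3$.

Let $a$ be a regular heavy A job with word $v$ that meets no quick job. Suppose its server is bad for time less than $\delta$ during its life. Let $b$ be its partner at a good time in its start sojourn.

There is a later good time at which both are final. If $b$ leaves first, take a good time in the final sojourn of $b$. Otherwise, take one in the final sojourn of $a$. It follows that $b$ is a light B job.

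Every letter sojourn of either job lies between these two good times and itself contains a good time. The labels of $a$ and $b$ agree at good times, and consecutive labels of a job differ. So $b$ also has word $v$. Moreover, $b$ determines $a$, which is its partner at the moment it leaves *start*.

The mass of such jobs $a$ is thus at most the mass of light B jobs with word $v$. Consequently, in every plan, jobs of mass at least $c/3$ experience bad time at least $\delta$. The plan's bad time is then at least $c\delta/6$, and (14) gives $n^*>7/6$. ∎
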